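# Counting the Penalties Needed to Translate LPOD and CR-Prolog₂ into Answer Set Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Yang translate LPOD and CR-Prolog₂ into answer set programs with exponentially many ground weak constraints of equal weight. We ask how many distinct penalties any translation must use. For LPOD with prescribed head lengths we find the exact number under each of the four preference criteria. For $m$ binary ordered disjunctions under Pareto or inclusion preference, $2^{m-1}$ equally weighted weak constraints are necessary and sufficient, where Lee and Yang use $3^m$. For CR-Prolog₂ programs with $k$ cr-rules, derivable preference atoms and no ordered disjunction, the number is $\Theta(k^2 2^k)$. This exceeds the $2^k$ of their translation, which we show to be incorrect on such programs. The lower bounds hold for polynomial-time translations of propositional programs into non-disjunctive programs unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. When regular rules may contain variables and function symbols, they hold unconditionally for computable translations, even into disjunctive programs.

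## 1 Introduction

Standard answer set programming expresses preference by weak constraints, which give each answer set a penalty on a linear scale. Logic Programs with Ordered Disjunction (LPOD) (Brewka 2002) and CR-Prolog₂ (Balduccini and Mellarkod 2003) compare answer sets in ways that need not be linear. Lee and Yang (2018) showed that weak constraints can nevertheless do the work. They place exponentially many "assumption programs" in separate name spaces and reward each one that is switched on. An optimal answer set then contains all the consistent ones, and ordinary rules compare them.

We determine how much of this optimization is needed. Our measure is the number of distinct penalties among the answer sets of the translated program. This is the length of the longest sequence of successively better answer sets. A program with $w$ ground weak constraints of equal weight and level has at most $w+1$ penalties.

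For $m$ ordered disjunctions of length $n$, Lee and Yang use $(n+1)^m$ such weak constraints. We show that the least possible number of penalties is $\lambda+1$, and that the least possible number of equally weighted weak constraints is $\lambda$, where $\lambda$ is as follows.

| Criterion | $\lambda$ |
|---|---|
| Pareto | $(n-1)\,n^{m-1}$ |
| Inclusion | $\bigl(n^m+(n-1)^m-1\bigr)/2$ |
| Cardinality | $\binom{m+n-1}{m}-1$ |
| Penalty-sum | $m(n-1)$ |

We also give exact values for heads of unequal length. The optimum is attained by replacing one line of their translation with four.

The lower bound does not assume that a translation uses name spaces or works rule by rule, and its running time may depend arbitrarily on $m$ and $n$. For propositional programs and non-disjunctive targets, the bound covers polynomial-time translations and assumes $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. When regular rules may contain variables and function symbols, it is unconditional and covers computable translations into disjunctive programs.

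The same number determines the complexity of reasoning. For propositional LPOD with a normal regular part and fixed head lengths, brave reasoning is complete for level $2\lambda+1$ of the Boolean hierarchy.

For CR-Prolog₂ the lower bound is larger than what the published translation uses. We give a program on which that translation returns an answer set that is not preferred. In the two settings just described, our bound shows that changing its hard rules alone cannot repair it.

Section 2 treats LPOD, Section 3 treats CR-Prolog₂, and Section 4 discusses earlier work. All proofs are given in the appendix.

## 2 Penalties Needed for LPOD

### 2.1 Review: LPOD

**Syntax:** An LPOD $\Pi$ consists of standard rules, its *regular part*, and $m\ge1$ ground rules

$$C_i^1\times\dots\times C_i^{n_i}\leftarrow \mathit{Body}_i\qquad(1\le i\le m).$$

Each $C_i^j$ is an atom, and each body is a conjunction of atoms and negated atoms. We number the rules so that $2\le n_1\le\dots\le n_m$, and call $(n_1,\dots,n_m)$ the *shape* of $\Pi$.

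**Semantics:** Option $j$ of rule $i$ is

$$C_i^j\leftarrow \mathit{Body}_i,\ \mathit{not}\ C_i^1,\dots,\mathit{not}\ C_i^{j-1}.$$

A *candidate answer set* is an answer set of the regular part together with one option of each rule. It satisfies rule $i$ to degree 1 if it falsifies $\mathit{Body}_i$. Otherwise the degree is the least $j$ such that it contains $C_i^j$. Its *degree list* therefore belongs to $D=[n_1]\times\dots\times[n_m]$, where $[n]=\{1,\dots,n\}$.

For $x\in D$, let $x^j=\{i: x(i)=j\}$. Each of the four criteria (Brewka 2005) is a strict partial order on $D$. We write $y\succ x$ when $y$ is preferred to $x$.

1. **Pareto:** $y\ne x$, and $y(i)\le x(i)$ for all $i$.
2. **Inclusion:** $y^j\ne x^j$ for some $j$, and $y^j\supsetneq x^j$ for the least such $j$.
3. **Cardinality:** $|y^j|\ne|x^j|$ for some $j$, and $|y^j|>|x^j|$ for the least such $j$.
4. **Penalty-sum:** $\sum_i y(i)<\sum_i x(i)$.

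For $F\subseteq D$, let $\mathit{best}(F)$ be the set of $x\in F$ such that no $y\in F$ satisfies $y\succ x$. Let $F(\Pi)$ be the set of degree lists of the candidate answer sets of $\Pi$. A candidate answer set is *preferred* if its degree list is in $\mathit{best}(F(\Pi))$.

**Example 1** (Brewka 2002). The program

$$a\times b\leftarrow \mathit{not}\ c\qquad\qquad b\times c\leftarrow \mathit{not}\ d$$

has shape $(2,2)$. Its candidate answer sets are $\{a,b\}$, $\{b\}$ and $\{c\}$, with degree lists $11$, $21$ and $12$. Only $\{a,b\}$ is preferred, under every criterion.

### 2.2 Retractions

Suppose that degree lists are discovered over time. A list that is best so far may have to be withdrawn later, and we count how often this can happen.

A *chain* is a sequence $F_0\subseteq F_1\subseteq\dots\subseteq F_N$ of subsets of $D$. Step $p$ is a *retraction* if $\mathit{best}(F_{p-1})\not\subseteq \mathit{best}(F_p)$. The *retraction number* $\lambda$ of a shape and a criterion is the largest number of retractions in a chain.

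An *overtaking sequence* of length $\ell$ is a sequence $(x_1,y_1),\dots,(x_\ell,y_\ell)$ of pairs of degree lists such that

$$y_i\succ x_i\ \text{ for all } i,\qquad y_j\not\succ x_i\ \text{ for all } j<i.$$

**Proposition 1.** *The retraction number is the greatest length of an overtaking sequence.*

**Example 2.** For shape $(2,2,2)$ under Pareto preference,

$$(222,221),\quad(212,211),\quad(122,121),\quad(112,111)$$

is an overtaking sequence. It has length 4, although a single degree list can be improved at most three times.

**Theorem 1.** *The retraction number of the shape $(n_1,\dots,n_m)$ is as follows.*

*(a) Pareto:* $\lambda=n_1\cdots n_{m-1}(n_m-1)$.

*(b) Inclusion:* $\lambda=\frac12\sum_{j=1}^{n_m-1}(N_j-Z_j)$, *where*

$$N_j=\prod_i\min(n_i,\,j+1),\qquad Z_j=\prod_{i:\,n_i\le j}n_i\ \prod_{i:\,n_i>j}(j-1).$$

*(c) Cardinality: $\lambda+1$ is the number of nondecreasing lists in $D$.*

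*(d) Penalty-sum:* $\lambda=\sum_i(n_i-1)$.

Taking all $n_i$ equal to $n$ gives the table in the introduction. The main step is the upper bound in (a), which we obtain from the rank of a matrix whose nonzero entries are roots of unity.

### 2.3 Translations with the Fewest Penalties

The *penalty* of an answer set is the vector of its total weights at the different priority levels. Penalties are compared lexicographically, and an answer set of least penalty is *optimal*. By $\mathit{pen}(P)$ we denote the number of distinct penalties among the answer sets of $P$.

A *translation* $\tau$ of a class of programs maps each member $\Pi$ to a program $\tau(\Pi)$ with weak constraints. It also decodes each answer set $M$ of $\tau(\Pi)$ into any number of sets of atoms of $\Pi$. We require that the sets decoded from the optimal answer sets be exactly the preferred answer sets of $\Pi$. We say that $M$ *reports* an atom $q$ if $q$ belongs to a set decoded from $M$.

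We consider two settings.

- **Propositional setting.** Regular rules are ground normal rules and constraints. The target is a ground non-disjunctive program, possibly with choice rules and non-recursive aggregates. Both $\tau$ and the relation "$M$ reports $q$" are computable in polynomial time. The polynomial may depend on the shape.

- **First-order setting.** The regular part is a finite set of safe rules, possibly with disjunction, variables and function symbols. The target is a program of the same kind, possibly with ground choice rules and ground aggregates. Each of its answer sets violates only finitely many ground weak constraints. The map $\tau$ is computable, and "$M$ reports $q$" is an arithmetical relation of $\Pi$, $M$ and $q$.

For a fixed shape, the grounding of Lee and Yang's $\mathsf{lpod2asp}$ is a translation in the propositional setting. It decodes the name spaces marked by the predicate $\mathit{pAS}$.

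**Theorem 2.** *Fix a shape, a criterion and one of the two settings. Let $\lambda$ be the retraction number.*

*(a) The LPODs of this shape have a translation that uses $\lambda$ ground weak constraints, all of weight $-1$ and of the same level.*

*(b) For every translation $\tau$ of these LPODs, some $\Pi$ satisfies $\mathit{pen}(\tau(\Pi))\ge\lambda+1$. In the propositional setting this assumes $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. In the first-order setting it is unconditional.*

So exactly $\lambda$ ground weak constraints are needed if they share one weight and level. With unrestricted weights the number is $\lceil\log_2(\lambda+1)\rceil$, because $w$ ground weak constraints give at most $2^w$ penalties and a count up to $\lambda$ can be written in binary. Weights cannot reduce the number of penalties.

The complexity assumption holds unless the polynomial hierarchy collapses (Yap 1983). Removing it would prove $\mathrm{NP}\ne\mathrm{coNP}$. Indeed, if these classes were equal, a normal program could guess a preferred answer set together with a proof that it is preferred.

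The optimum can be reached by a small change to $\mathsf{lpod2asp}$. That translation has atoms `prf(Q,P)`, which say that the active assumption program `Q` is preferred to the active assumption program `P`. Let $\mathsf{lpod2asp}^*(\Pi)$ be the result of replacing its weak constraint by the following rules.

```
{ step(I,P,Q) : prf(Q,P) } 1 :- I=1..lambda.
:- step(J,_,Q), step(I,P,_), J<I, prf(Q,P).
used(I) :- step(I,_,_).
:~ used(I). [-1,I]
```

These rules guess an overtaking sequence and maximize its length.

**Proposition 2.** *For every propositional LPOD $\Pi$ with a normal regular part, and under each criterion, the sets decoded from the optimal answer sets of $\mathsf{lpod2asp}^*(\Pi)$ are exactly the preferred answer sets of $\Pi$.*

**Example 1 (Continued).** Here $\lambda=2$, so two ground weak constraints replace nine. The longest overtaking sequences within $F(\Pi)$ are the single pairs $(21,11)$ and $(12,11)$. Every optimal answer set must therefore activate the assumption program with degree list $11$, and it decodes to $\{a,b\}$ alone.

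### 2.4 Solver Calls without Optimization

*Brave reasoning* asks whether a given atom belongs to some preferred answer set. A language is in level $\mathrm{BH}_k$ of the Boolean hierarchy (Cai et al. 1988) if there are NP languages $L_1\supseteq\dots\supseteq L_k$ such that its members are the words lying in an odd number of them.

**Theorem 3.** *Fix a shape and a criterion. Brave reasoning for propositional LPODs of this shape with a normal regular part is $\mathrm{BH}_{2\lambda+1}$-complete. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, the least number of yes/no queries to an NP oracle that decide it in polynomial time is*

- *$2\lambda+1$ if the queries are made in parallel, and*
- *$1+\lceil\log_2(\lambda+1)\rceil$ if they are made adaptively.*

For $m$ binary rules under Pareto or inclusion preference, these numbers are $2^m+1$ and $m+1$. Lee and Yang suggest solving the assumption programs in parallel. Under the assumption of Theorem 3, a single parallel round of consistency tests needs exponentially many of them, whichever programs are tested.

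## 3 Penalties Needed for CR-Prolog₂

### 3.1 Review: CR-Prolog₂

We use only the fragment without ordered disjunction. A lower bound for it applies to every translation of the full language.

**Syntax:** A program $\Pi$ consists of regular rules and ground *cr-rules*

$$i:\quad \mathit{Head}_i\stackrel{+}{\leftarrow}\mathit{Body}_i\qquad(i\in[k]),$$

where $\mathit{Head}_i$ is an atom. Its rules may contain atoms $\mathit{prefer}(r,s)$ with $r,s\in[k]$.

**Semantics:** The program $H_\Pi$ replaces cr-rule $i$ by $\mathit{Head}_i\leftarrow \mathit{Body}_i,\mathit{appl}(i)$. It defines $\mathit{isPreferred}$ as the transitive closure of $\mathit{prefer}$, requires this relation to be irreflexive, and forbids it to relate two applied rules. A *generalized answer set* is an answer set of $H_\Pi\cup\{\mathit{appl}(i):i\in A\}$ for some $A\subseteq[k]$.

We call $(A,R)$ a *profile* if $R$ is a strict partial order on $[k]$ that relates no two members of $A\subseteq[k]$. The profile of a generalized answer set consists of its set of applied rules and its relation $\mathit{isPreferred}$. A profile $(A',R')$ *dominates* $(A,R)$ if some $(r,s)\in R\cap R'$ has $r\in A'$ and $s\in A$.

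For a set $F$ of profiles, take the members of $F$ that no member dominates. Let $\mathit{best}(F)$ consist of those among them whose applied set is minimal under inclusion. Let $F(\Pi)$ be the set of profiles of the generalized answer sets of $\Pi$. The *preferred answer sets* are the generalized answer sets with profile in $\mathit{best}(F(\Pi))$, restricted to the signature of $\Pi$.

### 3.2 The Cost of Derivable Preferences

On this fragment, Lee and Yang's $\mathsf{crp2asp}$ has one name space and one ground weak constraint of weight $-1$ for each $A\subseteq[k]$. Its correctness rests on the claim that all answer sets of one assumption program behave alike with respect to dominance. This claim fails when they disagree on $\mathit{prefer}$.

**Example 3.** Consider the program

$$
\begin{array}{lll}
1:\ a\stackrel{+}{\leftarrow} &\qquad \mathit{prefer}(1,2)\leftarrow \mathit{not}\ c &\qquad \leftarrow \mathit{not}\ a,\ \mathit{not}\ b\\
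2:\ b\stackrel{+}{\leftarrow} &\qquad c\leftarrow \mathit{not}\ \mathit{prefer}(1,2) &\qquad \leftarrow b,\ c.
\end{array}
$$

Its generalized answer sets restrict to

$$S_1=\{a,c\},\qquad S_2=\{a,\mathit{prefer}(1,2)\},\qquad S_3=\{b,\mathit{prefer}(1,2)\}.$$

The second dominates the third, so only $S_1$ and $S_2$ are preferred.

The consistent assumption programs are $ap(1,0)$ and $ap(0,1)$. One optimal answer set of the translation stores $S_1$ in the first name space and $S_3$ in the second. It contains no $\mathit{dominate}$ atom, so it contains $\mathit{pAS}(0,1)$ and returns $S_3$. Thus Theorem 2(b, c) of Lee and Yang (2018), as stated in the arXiv version, does not hold for this program.

One might hope to correct the translation by adding hard rules or name spaces. The next theorem shows that the weak constraint has to change as well. Define chains and retractions for sets of profiles as in Section 2.2, and let $\mu_k$ be the resulting retraction number.

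**Theorem 4.** *Let $k\ge3$, and consider the CR-Prolog₂ programs with $k$ cr-rules and no ordered disjunction.*

*(a) Both parts of Theorem 2 hold for this class with $\mu_k$ in place of $\lambda$, in the same settings and under the same assumption.*

*(b)* $\quad k(k-1)(2^{k-3}+1)\ \le\ \mu_k\ \le\ k(k-1)(2^{k-2}+1)+2^{k-1}.$

In particular, $\mu_k>2^k$ for every $k\ge3$, while the weak constraint of $\mathsf{crp2asp}$ allows only $2^k+1$ penalties. With three cr-rules it allows 9, and at least 13 are needed.

## 4 Related Work and Conclusion

The closest work is that of Lee and Yang (2018), whose name spaces underlie our upper bounds. They note that their translations grow exponentially after grounding, but prove no lower bound. Brewka, Niemelä and Syrjänen (2004) show that brave reasoning under Pareto and inclusion preference is $\Sigma_2^P$-complete when the number of ordered rules is unbounded. That result does not restrict translations that may spend exponential time in $m$. Theorems 2 and 3 do, and they give the exact cost for each shape.

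In the propositional setting, the restriction to non-disjunctive targets matters. Saturation can test optimality without weak constraints, as in the encodings of Gebser, Kaminski and Schaub (2011). In the first-order setting disjunction gives no such help, in line with the results of Eiter and Gottlob (1997).

Our proofs use several known ideas.

- Counting changes along a chain is the mind-change technique for the Boolean hierarchy (see Beigel 1991).
- The lower bound adapts Kadin's (1988) easy/hard argument from oracle queries to penalties.
- Overtaking sequences are a directed analogue of total dominating sequences (Brešar, Henning and Rall 2016). Lin (2019) bounds the length of such sequences by matrix rank.
- For binary rules, our matrix is the simplicial coboundary up to signs. For longer heads it relies on Potter's (1950) identity. Tikaradze (2022) used similar matrices for a different problem on powers of directed cycles.

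In both settings, the optimization that a translation needs is governed by how often a best-so-far answer can be retracted. We have computed this number exactly for LPOD. For CR-Prolog₂ our bounds differ by a factor that tends to 2, and we have not treated its ordered rules.

---

## Appendix A Proof of Proposition 1

Take a chain with $\ell$ retractions. If the $i$-th retraction is step $p$, choose $x_i\in \mathit{best}(F_{p-1})\setminus \mathit{best}(F_p)$ and $y_i\in F_p$ with $y_i\succ x_i$. For $j<i$ we have $y_j\in F_{p-1}$, so $y_j\not\succ x_i$. This gives an overtaking sequence of length $\ell$.

Conversely, take an overtaking sequence of length $\ell$. For $j<i$ we have $x_j\not\succ x_i$, since otherwise $y_j\succ x_j\succ x_i$. Hence

$$x_i\in \mathit{best}(\{x_1,y_1,\dots,x_{i-1},y_{i-1},x_i\}).\tag{1}$$

Form a chain by adding $x_1,y_1,x_2,y_2,\dots$ one at a time. By (1), each step that adds some $y_i$ is a retraction. ∎

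## Appendix B Proof of Theorem 1

We use Proposition 1 throughout. Let $n=n_m$, and let $e_k$ be the $k$-th unit vector.

**(a) Lower bound.** List all $x\in D$ with $x(m)\ge2$ in decreasing lexicographic order as $x_1,x_2,\dots$, and put $y_i=x_i-e_m$. Then $y_i\succ x_i$.

The list $y_j$ is the immediate lexicographic predecessor of $x_j$, so $x_i\le_{\mathrm{lex}}y_j$ for $j<i$. On the other hand, $y_j\succ x_i$ would imply $y_j<_{\mathrm{lex}}x_i$. Thus the pairs form an overtaking sequence, and its length is $|D|(1-1/n)$.

**(a) Upper bound.** Take an overtaking sequence of length $\ell$. For each $i$, choose $k$ with $y_i(k)<x_i(k)$ and replace $y_i$ by $x_i-e_k$. The old $y_i$ is equal or preferred to the new one, so the result is still an overtaking sequence.

Let $\omega$ be a primitive complex $n$-th root of unity. On the complex vector space with basis $(v_x)_{x\in D}$, define linear maps $T_1,\dots,T_m$ by

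$$T_kv_x=\begin{cases}\omega^{\,x(1)+\dots+x(k-1)}\,v_{x+e_k}&\text{if }x(k)<n_k,\\ 0&\text{otherwise.}\end{cases}$$

Since $n_k\le n$, we have $T_k^n=0$. For $j<k$, applying $T_j$ first raises the exponent in $T_k$ by one, while applying $T_k$ first leaves the exponent in $T_j$ unchanged. Hence $T_kT_j=\omega T_jT_k$.

If $BA=\omega AB$, then $(A+B)^n=A^n+B^n$ (Potter 1950). Indeed, the coefficient of $A^jB^{n-j}$ is the Gaussian binomial coefficient

$$\prod_{i=1}^{j}\frac{1-\omega^{n-i+1}}{1-\omega^i},$$

which vanishes for $0<j<n$. Apply this with $A=T_1+\dots+T_{k-1}$ and $B=T_k$ for $k=2,\dots,m$. It follows that $T=T_1+\dots+T_m$ satisfies $T^n=0$. Therefore $|D|=\dim\ker T^n\le n\dim\ker T$, and

$$\operatorname{rank}T\le|D|(1-1/n).$$

Now consider the $\ell\times\ell$ matrix whose $(i,j)$ entry is the coefficient of $v_{x_i}$ in $Tv_{y_j}$. Its diagonal entries are nonzero, because $x_i-y_i$ is a unit vector. Its entries with $j<i$ are zero, because a nonzero entry implies $y_j\succ x_i$. The matrix is thus nonsingular, and $\ell\le\operatorname{rank}T$. This proves (a).

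We record the case of $r$ binary rules.

> **(∗)** For $r\ge1$, order the subsets of an $r$-element set by proper inclusion, in either direction. The longest overtaking sequence has length $2^{r-1}$.

**(b)** For $0\le j\le n-1$, a *$j$-block* is a class of lists that agree on $x^1,\dots,x^j$. Equivalently, they agree on $\min(x(i),j+1)$ for every $i$. The blocks form a tree whose root is $D$ and whose leaves are singletons. Level $j\ge1$ has $N_j$ nodes.

Let $B$ be a $(j-1)$-block. Call rule $i$ *free* in $B$ if $n_i>j$ and $x(i)\ge j$ for $x\in B$. If $r$ rules are free, then $B$ has $2^r$ children, one for each set of free rules that receive degree exactly $j$. For $x$ and $y$ in different children, $y\succ x$ holds exactly when the set for $y$ properly contains the set for $x$.

Give $B$ weight $2^{r-1}$ if $r\ge1$, and weight 0 if $r=0$. Leaves have weight 0. Exactly $Z_j$ of the $(j-1)$-blocks have $r=0$, so the weights on level $j-1$ add up to $(N_j-Z_j)/2$. It remains to show that $\lambda$ is the total weight.

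For the upper bound, assign each pair of an overtaking sequence to the deepest node containing both of its lists. In the pairs assigned to $B$, replace each list by the child that contains it. The result is an overtaking sequence of subsets of the free rules. By (∗), its length is at most the weight of $B$.

For the lower bound, we construct inside each block $B$ an overtaking sequence whose length is the weight of the subtree at $B$. We work upward from the leaves. If $r=0$, use the sequence of the only child.

Otherwise, list the children in binary counting order of their sets. No list in an earlier child is then preferred to a list in a later child. The children form $2^{r-1}$ consecutive pairs $B',B''$, in which every list of $B''$ is preferred to every list of $B'$. For each such pair in turn, write down

1. the sequence for $B'$;
2. a pair $(x,y)$, where $x\in \mathit{best}(B')$ and $y\in B''$ is preferred to no list in $B''$;
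3. the sequence for $B''$.

The order of the children ensures the overtaking condition between different children. Induction and the choice of $x$ and $y$ ensure it within each child. The sequence has the required length.

**(c) and (d)** These criteria divide $D$ into linearly ordered classes. In an overtaking sequence, $x_{i+1}$ is in a class at least as good as that of $y_i$. So $x_1,y_1,y_2,\dots,y_\ell$ lie in strictly improving classes. Conversely, representatives of consecutive classes give an overtaking sequence. Hence $\lambda+1$ is the number of classes.

For (d), the sums are the integers from $m$ to $\sum_i n_i$. For (c), a class is determined by its multiset of degrees. Sorting a list in $D$ gives a list in $D$, because its first $i$ entries are at most $n_i$, and hence so is its $i$-th smallest entry. Each class therefore contains exactly one nondecreasing list. ∎

## Appendix C Proof of Theorem 2

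We state the argument so that it also covers CR-Prolog₂. A program is *consistent* if it has an answer set. "Compute" means in polynomial time in the propositional setting. The descriptions of answer sets below follow from the splitting theorem (Lifschitz and Turner 1994).

Let $D$ be a finite set, and let $\mathit{best}$ map each $F\subseteq D$ to a subset of $F$. Suppose that its retraction number $\lambda$ is positive. We consider two properties of a class of source programs.

**(P1)** From a source program $\Pi$ one can compute programs $\Pi_d$ ($d\in D$) of regular rules with the following property. Put $F(\Pi)=\{d:\Pi_d\text{ is consistent}\}$. The preferred answer sets of $\Pi$ are the answer sets of the programs $\Pi_d$ with $d\in \mathit{best}(F(\Pi))$, restricted to the signature of $\Pi$.

**(P2)** From normal programs $G_d$ ($d\in D$) one can compute a source program with atoms $\mathit{sel}_d$ such that $\mathit{sel}_d$ belongs to a preferred answer set exactly when $d\in \mathit{best}(\{e:G_e\text{ is consistent}\})$.

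**Lemma 1.** *If (P1) holds, there is a translation with $\lambda$ ground weak constraints of weight $-1$ on one level.*

**Proof.** Let $\rho(F)$ be the largest number of retractions in a chain ending in $F$. Extending a chain by one step shows that, for $F\subseteq F'$,

$$\rho(F)\le\rho(F'),\quad\text{with strict inequality if }\mathit{best}(F)\not\subseteq \mathit{best}(F').\tag{2}$$

Rename the predicates of the programs $\Pi_d$ apart. Add a new atom $\mathit{on}_d$ to every rule body of $\Pi_d$, and add the choice rule $\{\mathit{on}_d\}$. For each $F\subseteq D$, let $\beta_F$ be the conjunction of $\mathit{on}_d$ for $d\in F$ and $\mathit{not}\ \mathit{on}_d$ for $d\notin F$. Add the rules

$$\mathit{out}_d\leftarrow\beta_F\quad(d\in \mathit{best}(F)),\qquad\qquad \mathit{used}_i\leftarrow\beta_F\quad(1\le i\le\rho(F)).$$

Give each of $\mathit{used}_1,\dots,\mathit{used}_\lambda$ weight $-1$. Decode the copies $d$ for which $\mathit{out}_d$ holds.

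An answer set consists of a set $F\subseteq F(\Pi)$ and an answer set of $\Pi_d$ for each $d\in F$. Its penalty is $-\rho(F)$. By (2), every answer set with $F=F(\Pi)$ is optimal, so every preferred answer set is decoded. Also by (2), every optimal answer set satisfies $\mathit{best}(F)\subseteq \mathit{best}(F(\Pi))$, so nothing else is decoded. ∎

**Lemma 2.** *If (P2) holds, then for every translation $\tau$ some source program $\Pi$ satisfies $\mathit{pen}(\tau(\Pi))\ge\lambda+1$. In the propositional setting this assumes $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.*

**Proof.** Suppose that $\mathit{pen}(\tau(\Pi))\le\lambda$ for all $\Pi$. We derive certificates for the inconsistency of normal programs.

Fix a chain $F_0\subseteq\dots\subseteq F_N$ with $\lambda$ retractions. After deleting an initial segment, we may assume that step 1 is a retraction, so $\mathit{best}(F_0)\ne\emptyset$. Let $b_p$ be the number of retractions among the first $p$ steps.

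Given normal programs $Q_1,\dots,Q_N$, apply (P2) to the following programs:

- $G_d$ is empty if $d\in F_0$;
- $G_d=Q_p$ if $d\in F_p\setminus F_{p-1}$;
- $G_d$ is a fixed inconsistent program if $d\notin F_N$.

Let $P(Q_1,\dots,Q_N)$ be the translation of the resulting source program. If $Q_1,\dots,Q_p$ are consistent and $Q_{p+1},\dots,Q_N$ are inconsistent, then

$$\text{some optimal answer set of }P(Q_1,\dots,Q_N)\text{ reports }\mathit{sel}_d\iff d\in \mathit{best}(F_p).\tag{3}$$

In the propositional setting, fix a sufficiently large size bound $t$, and let all normal programs below have size at most $t$. In the first-order setting, impose no size bound.

Call a tuple $H=(H_{p+1},\dots,H_N)$ of inconsistent programs a *$p$-bound* if

$$\mathit{pen}(P(Q_1,\dots,Q_p,H))\le b_p\quad\text{for all consistent }Q_1,\dots,Q_p.$$

The empty tuple is an $N$-bound, since $b_N=\lambda$. There is no $0$-bound, since $b_0=0$ and (3) guarantees an answer set. Let $p\ge1$ be least such that a $p$-bound exists. Fix such a tuple $H$, and put $b=b_{p-1}$. If step $p$ is a retraction, also fix $d\in \mathit{best}(F_{p-1})\setminus \mathit{best}(F_p)$.

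A *certificate* for a normal program $Q$ consists of

1. programs $Q_1,\dots,Q_{p-1}$, each with an answer set;
2. answer sets $M_0,\dots,M_b$ of $P(Q_1,\dots,Q_{p-1},Q,H)$ with strictly decreasing penalties, where $M_b$ reports $\mathit{sel}_d$ if step $p$ is a retraction.

We claim that $Q$ has a certificate if and only if it is inconsistent.

Suppose that $Q$ is inconsistent. By the minimality of $p$, the tuple $(Q,H)$ is not a $(p-1)$-bound. So some consistent $Q_1,\dots,Q_{p-1}$ give at least $b+1$ penalties. We may take any optimal answer set as $M_b$. If step $p$ is a retraction, then (3), applied to $p-1$, provides one that reports $\mathit{sel}_d$. Thus $Q$ has a certificate.

Suppose instead that $Q$ is consistent and has a certificate. Since $H$ is a $p$-bound, the program in item 2 has at most $b_p\le b+1$ penalties. The certificate exhibits $b+1$ of them. Hence step $p$ is a retraction and $M_b$ is optimal. It reports $\mathit{sel}_d$, although $d\notin \mathit{best}(F_p)$. This contradicts (3), and the claim follows.

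*Propositional setting.* Certificates have size polynomial in $t$. They can be checked in polynomial time from the advice $(p,H,d)$, which depends only on $t$. Consistency of propositional normal programs is NP-complete (Marek and Truszczyński 1991). Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

*First-order setting.* Consistency of finite normal programs with function symbols is $\Sigma^1_1$-complete (Marek, Nerode and Remmel 1994). This remains true for safe programs, since a domain predicate can generate the Herbrand universe.

Being an answer set of a target program is an arithmetical condition. Every ground rule is a finite formula. By compactness, a model $M$ of the program is therefore an answer set exactly when each atom of $M$ follows classically from finitely many formulas of the reduct and finitely many negations of atoms outside $M$. Comparing penalties is also arithmetical, since each is a finite sum.

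For the fixed $(p,H,d)$, having a certificate is thus a $\Sigma^1_1$ property of $Q$. The complement of a $\Sigma^1_1$-complete set would then be $\Sigma^1_1$, which contradicts $\Sigma^1_1\ne\Pi^1_1$. ∎

**Proof of Theorem 2.** It remains to check (P1) and (P2) for LPOD. To *select one* of finitely many new atoms, give each of them a rule whose body negates all the others.

For (P1), let $\Pi_d$ contain the regular part. For each ordered rule $i$, select one of the new atoms $o_{i,1},\dots,o_{i,n_i}$, and include option $j$ with $o_{i,j}$ added to its body. Then add constraints that force degree $d(i)$.

- If $d(i)=1$, use $\leftarrow \mathit{Body}_i,\mathit{not}\ C_i^1$.
- If $d(i)=j>1$, require every literal of $\mathit{Body}_i$, require $C_i^j$, and forbid $C_i^1,\dots,C_i^{j-1}$.

The answer sets of $\Pi_d$ restrict to exactly the candidate answer sets with degree list $d$.

For (P2), we give a construction that also allows repeated lists. Let $z_e\in D$ and normal programs $G_e$ be given for $e$ in a finite set $E$. Rename the predicates of the programs $G_e$ apart. Form the LPOD that

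- contains the ordered facts $c_i^1\times\dots\times c_i^{n_i}$ for $i\in[m]$, over new atoms;
- selects one of the atoms $\mathit{sel}_e$;
- contains $\leftarrow \mathit{sel}_e,\ \mathit{not}\ c_i^{z_e(i)}$ for all $e$ and $i$;
- contains each rule of each $G_e$, with $\mathit{sel}_e$ added to its body.

Each candidate answer set contains exactly one atom $\mathit{sel}_e$ and has degree list $z_e$. Such a candidate answer set exists exactly when $G_e$ is consistent. Taking $E=D$ and $z_d=d$ gives (P2). ∎

## Appendix D Proof of Proposition 2

We use the following facts from Lee and Yang (2018, Proposition 1 and the proof of Theorem 1).

- The answer sets of the assumption programs restrict to exactly the candidate answer sets.
- All answer sets of one assumption program have the same degree list.
- The rules for $\mathit{prf}$ compare the degree lists of the active assumption programs by $\succ$.
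- The predicate $\mathit{pAS}$ marks the active programs to which no active program is preferred.

Different name spaces share no atoms, and an inactive name space derives nothing. By splitting, an answer set of $\mathsf{lpod2asp}^*(\Pi)$ is given by a set $A$ of consistent assumption programs, an answer set of each, and a choice of $\mathit{step}$ atoms. Read in increasing order of their first argument, the $\mathit{step}$ atoms form an overtaking sequence of degree lists of members of $A$. Every such sequence can be chosen, because its length is at most $\lambda$. The penalty is minus that length.

Let $\rho$ be the greatest length of an overtaking sequence within $F(\Pi)$. The optimal penalty is $-\rho$. It can be attained with all consistent assumption programs active and with any choice of their answer sets. So every preferred answer set is decoded.

Conversely, suppose that an optimal answer set marks a program with degree list $x$ by $\mathit{pAS}$. No $y_j$ in its overtaking sequence is preferred to $x$. If some $y\in F(\Pi)$ satisfied $y\succ x$, appending $(x,y)$ would give an overtaking sequence of length $\rho+1$. Hence $x\in \mathit{best}(F(\Pi))$. ∎

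## Appendix E Proof of Theorem 3

**Membership.** Define languages of pairs $(\Pi,q)$ as follows, with $L_{2\lambda+2}=\emptyset$.

- For $1\le j\le\lambda$, a pair is in $L_{2j}$ if $F(\Pi)$ contains an overtaking sequence of length $j$.
- For $0\le j\le\lambda$, a pair is in $L_{2j+1}$ if it is in $L_{2j+2}$, or if there are an overtaking sequence of length $j$ within $F(\Pi)$ and a candidate answer set containing $q$ whose degree list $x$ satisfies $y_i\not\succ x$ for all $i\le j$.

These languages are in NP, and $L_1\supseteq\dots\supseteq L_{2\lambda+1}$. Let $\rho$ be the greatest length of an overtaking sequence within $F(\Pi)$. The pair lies in $L_1,\dots,L_{2\rho}$ and not in $L_{2\rho+2}$.

If a preferred answer set contains $q$, the pair lies in $L_{2\rho+1}$. Conversely, a candidate answer set that witnesses membership in $L_{2\rho+1}$ is preferred, since otherwise the sequence could be extended. So the pair lies in an odd number of the languages exactly when $q$ belongs to a preferred answer set.

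**Hardness.** Let $L_1\supseteq\dots\supseteq L_{2\lambda+1}$ be NP languages. From a word $w$, compute normal programs $G_e$ that are consistent exactly when $w\in L_e$. Take a longest overtaking sequence and put

$$(z_1,\dots,z_{2\lambda+1})=\bigl(x_1,y_1,\dots,x_\lambda,y_\lambda,(1,\dots,1)\bigr).$$

Apply the construction at the end of Appendix C, and add $q\leftarrow \mathit{sel}_e$ for every odd $e$.

If $w$ lies in exactly $t$ of the languages, the candidate answer sets are those with selectors $\mathit{sel}_1,\dots,\mathit{sel}_t$. If $t$ is even, each one containing $q$ has some degree list $x_i$ and is beaten by one with list $y_i$. If $t$ is odd, those with selector $\mathit{sel}_t$ contain $q$ and are preferred. This follows from (1) when $t<2\lambda+1$, and otherwise from the fact that no list is preferred to $(1,\dots,1)$.

**Queries.** Let $\mathcal C_k$ be the class of languages decidable in polynomial time with $k$ parallel NP queries. We use three known results.

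1. $\mathrm{BH}_k\subseteq\mathcal C_k\subseteq\mathrm{BH}_{k+1}$ (Köbler, Schöning and Wagner 1987).
2. The languages decidable with $k$ adaptive NP queries are those in $\mathcal C_{2^k-1}$ (Beigel 1991).
3. If $\mathrm{BH}_k$ is closed under complement for some $k\ge1$, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Kadin 1988).

By the first, $2\lambda+1$ parallel queries suffice. If $2\lambda$ sufficed, completeness would give $\mathrm{BH}_{2\lambda+1}=\mathcal C_{2\lambda}$. That class is closed under complement, so the third result would apply. By the second, the least number of adaptive queries is the least $k$ with $2^k-1\ge2\lambda+1$. ∎

## Appendix F Proof of Theorem 4

**(a)** Let $D$ be the set of profiles. By Lemmas 1 and 2, it suffices to check (P1) and (P2).

For (P1) and $d=(A,R)$, let $\Pi_d$ consist of $H_\Pi$, the facts $\mathit{appl}(i)$ for $i\in A$, and constraints requiring $\mathit{isPreferred}$ to equal $R$.

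For (P2), use the cr-rules $i:h_i\stackrel{+}{\leftarrow}$ with new atoms $h_i$, and select one atom $\mathit{sel}_d$. For each $d=(A,R)$, add

$$\leftarrow \mathit{sel}_d,\mathit{not}\ h_i\quad(i\in A),\qquad \leftarrow \mathit{sel}_d,h_i\quad(i\notin A),\qquad \mathit{prefer}(r,s)\leftarrow \mathit{sel}_d\quad((r,s)\in R).$$

Also add a copy of $G_d$ over new predicates, with $\mathit{sel}_d$ in every body. The atom $h_i$ holds exactly when rule $i$ is applied. So the generalized answer sets containing $\mathit{sel}_d$ have profile $d$, and one exists exactly when $G_d$ is consistent.

**(b) Lower bound.** We build a chain in $k(k-1)$ phases, one for each ordered pair $(r,s)$ with $r\ne s$.

Order the sets $A$ with $s\in A$ and $r\notin A$ so that proper subsets are preferred. By (∗), they have an overtaking sequence $(X_1,Y_1),\dots,(X_t,Y_t)$ with $t=2^{k-3}$. In phase $(r,s)$, add one at a time the profiles with relation $\{(r,s)\}$ and applied sets

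$$X_1,\ Y_1,\ \dots,\ X_t,\ Y_t,\ \{s\},\ [k]\setminus\{s\}.$$

The last profile of a phase dominates all the others in that phase, and there is no other dominance. The undominated profiles of earlier phases therefore have applied sets of size $k-1$. None of these is a proper subset of an applied set in the current phase.

It follows from (1) that the profile for $X_i$ is best when it is added. Adding $Y_i$ retracts it. The profile for $\{s\}$ is also best, until the last profile of the phase dominates it. Each phase thus contains at least $2^{k-3}+1$ retractions.

**(b) Upper bound.** Call a pair $(r,s)$ *active* in $F$ if some $(A,R)\in F$ has $(r,s)\in R$ and $r\in A$. Call a profile $(A,R)$ *exposed* to $(r,s)$ if $(r,s)\in R$ and $s\in A$. A member of $F$ is dominated exactly when it is exposed to an active pair.

Consider any chain $F_0\subseteq\dots\subseteq F_N$. The set of active pairs only grows, so it changes in at most $k(k-1)$ steps.

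For each retraction $p$ at which it does not change, choose $x_p\in \mathit{best}(F_{p-1})\setminus \mathit{best}(F_p)$. This profile is still undominated in $F_p$. Hence some $y_p$ that is undominated in $F_p$ has an applied set properly contained in that of $x_p$. Label step $p$ as follows.

- If $y_p$ is undominated in $F_N$, the label is $\infty$.
- Otherwise, among the pairs to which $y_p$ is exposed, the label is one that becomes active earliest.

Suppose that steps $j<p$ have the same label. We claim that $y_j$ is undominated in $F_{p-1}$. This is clear for the label $\infty$. If the label is $(r,s)$, that pair is not active in $F_p$, since $y_p$ is exposed to it and undominated. By the choice of the label of step $j$, no pair to which $y_j$ is exposed is active in $F_p$. This proves the claim.

Since $y_j\in F_{p-1}$ and $x_p\in \mathit{best}(F_{p-1})$, the applied set of $y_j$ is not a proper subset of that of $x_p$. So the steps with any one label give an overtaking sequence of applied sets.

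By (∗), the label $\infty$ occurs at most $2^{k-1}$ times. For a label $(r,s)$, all the applied sets contain $s$, so it occurs at most $2^{k-2}$ times. The number of retractions is therefore at most

$$k(k-1)+k(k-1)\,2^{k-2}+2^{k-1}.\qquad∎$$
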